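# Exactness of the slope constraint for the final open pit problem in a homogeneous cohesionless ground, and the correction due to cohesion

Claude

*Autonomous unpublished manuscript*

**Abstract**
Open pit optimization models replace the requirement that the pit must not collapse by a pointwise bound on its slope. We compare them with the problem in which stability is imposed in the static sense of limit analysis: the unmined ground must carry its own weight through a stress field that satisfies a strength criterion. For a dry, homogeneous, cohesionless Mohr–Coulomb ground we prove that the two problems coincide. A Lipschitz profile of arbitrary three-dimensional shape is stable if and only if its slope nowhere exceeds the friction angle. We characterize the isotropic cohesionless criteria for which this equivalence holds. When the friction angle increases moderately with depth, we enclose the stable profiles between two slope models whose difference is quadratic in the friction contrast. For a homogeneous ground with cohesion $c$ and a fixed bound on the face angle, the slope model underestimates the optimal value by $O(\sqrt c)$. This order is attained, and for circular walls we find the exact leading term, as $c\to0$, of the admissible extra steepness.

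**Keywords** Final open pit · Slope stability · Limit analysis · Shape optimization · Wave equation

## 1 Introduction

The design of an open pit mine starts with the search for the most valuable excavation whose walls will stand. Since the work of Lerchs and Grossmann [8], the second half of this requirement has been expressed by geometry alone. A maximal slope is prescribed, and every pit that respects it is declared feasible.

Alvarez et al. [1] put this model in a continuous framework, where a pit is described by a depth function with bounded local Lipschitz constant. Ekeland and Queyranne [5] obtained a dual transportation problem. Amaya, Hermosilla and Molina [2] derived optimality conditions for the planar problem, and for the three-dimensional one when the slope constraint is inactive. Molina et al. [11] studied the sequential problem by optimal control.

In [2] the slope bound is motivated by the risk of landslides. That risk, however, is not a local matter. The weight of the ground has to be transmitted to depth, a sliding mass can involve several walls, and optimal pits contain ridges, valleys and curved faces, all at the limiting slope. The problem that a planner wants to solve is therefore a shape optimization problem, constrained by the equilibrium equations and a strength criterion. It is not evident that the solution of the slope model is feasible for it, or that it is nearly optimal.

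On the mechanical side, the available results concern particular shapes. Rankine [12] solved the infinite plane slope, and Sokolovskii [14] computed limiting plane profiles. Admissible stress fields for wedges and conical heaps are given in [3, 9, 16]. Circular pits were studied by Jenike and Yen [7] and by Zhang [17], and the stabilizing effect of a concave plan is well known. Utili et al. [15] optimize wall sections by limit analysis and then pass the result to a pit optimizer. To the best of our knowledge, the stable profiles of arbitrary three-dimensional shape have not been characterized for any frictional material.

Our goal is to determine when the slope model solves the mechanical problem, and how much it loses otherwise. The ground is dry and has constant unit weight $\gamma$, friction angle $\phi$ and cohesion $c$. We prove the following.

- For the Mohr–Coulomb criterion with $c=0$ and $\phi$ constant, a Lipschitz profile $p$ is stable exactly when $|\nabla p|\le\tan\phi$. The two optimization problems then have the same feasible set (Corollary 1). Theorem 1 also gives a necessary condition and a nearly matching sufficient one when $\phi$ increases moderately downwards.
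- For a homogeneous isotropic cohesionless criterion, this equivalence holds exactly when the criterion admits a limit state whose intermediate principal stress is the harmonic mean of the other two (Theorem 2). It fails for the Drucker–Prager criterion.
- For constant $\phi$, $c>0$ and a fixed Lipschitz bound on the profiles, the optimal values differ by $O(\sqrt c)$, and the exponent is optimal (Theorems 3 and 5).
- As $c\to0$, a circular wall can be steepened at radius $r$ by the angle $\sqrt{2\sin\phi(1+\sin\phi)\,c/(\gamma r)}$ to leading order, and by no more (Theorem 4).

Our stress field is built on an idea of Bouchaud, Cates and Claudin [3]. They observed, for sand heaps, that equilibrium becomes a wave equation if the horizontal and vertical normal stresses are taken to be proportional. The new point is that, for any sufficiently flat profile, Poisson's formula writes the solution as a *positive* combination of matrices, each depending only on the slope at one surface point. Convexity of the strength criterion then turns the local slope bound into global stability.

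The paper is organized as follows. Section 2 states the two problems and treats cohesionless grounds. Section 3 deals with cohesion. Section 4 lists the questions that remain open.

## 2 The open pit problem in a cohesionless ground

### 2.1 Statement of the problem

Points are written $(x,z)\in\mathbb R^2\times\mathbb R$, where $z$ is the depth, and $e_z$ is the downward unit vector. A *profile* is a Lipschitz function $p:\mathbb R^2\to\mathbb R$. It leaves in place the ground $D_p=\{z>p(x)\}$.

Let $\Omega$ be the mining site, $p_0$ the initial profile, and $g$ and $e$ the densities of gain and effort. A profile is *admissible* if

$$p\ge p_0,\qquad p=p_0\ \text{ outside }\Omega,\qquad \int_\Omega\int_{p_0(x)}^{p(x)}e\,dz\,dx\le E_{\max}.$$

Its profit is $G(p)=\int_\Omega\int_{p_0(x)}^{p(x)}g\,dz\,dx$. Given a slope bound $\kappa$, the model of [1, 2] is

$$\text{Maximize } G(p)\ \text{ over all admissible } p \text{ with } |\nabla p(x)|\le\kappa(x,p(x))\ \text{ a.e.}\tag{P$_{\rm slope}$}$$

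Stresses are symmetric $3\times3$ matrices. Compression is positive, and the eigenvalues are $\sigma_1\ge\sigma_2\ge\sigma_3$. The strength of the ground at a point $X$ is a closed convex set $K(X)$ of stresses.

**Definition 1** A profile $p$ is *stable* for $K$ if there is a stress field $\sigma\in L^1_{\rm loc}(\mathbb R^3)$ that vanishes outside $D_p$, satisfies $\sigma(X)\in K(X)$ a.e. in $D_p$, and solves

$$\operatorname{div}\sigma=\gamma\,\mathbf 1_{D_p}\,e_z\quad\text{in the sense of distributions on }\mathbb R^3.\tag{1}$$

Equation (1) includes the condition that the surface is free of traction. This is the static notion of stability of limit analysis [4, 13]. It is necessary for the ground to stand, and it is the collapse criterion of perfect plasticity with an associated flow rule. The mechanical problem is

$$\text{Maximize } G(p)\ \text{ over all admissible } p \text{ that are stable for } K.\tag{P$_{\rm mech}$}$$

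### 2.2 Standing assumptions

The set $\Omega\subset\mathbb R^2$ is open and bounded, and $p_0$ is a bounded profile. The functions $g$ and $e$ are bounded and measurable, with $e\ge0$. The numbers $E_{\max}$ and $\gamma$ are positive.

For $\phi\in(0,\pi/2)$ and $c\ge0$, the Mohr–Coulomb set is

$$M(\phi,c)=\{\sigma\mid f(\sigma)\ge-2c\cos\phi\},\qquad f(\sigma)=(1+\sin\phi)\,\sigma_3-(1-\sin\phi)\,\sigma_1 .$$

The function $f$ is concave, positively homogeneous and 2-Lipschitz for the operator norm. The set $M(\phi,0)$ is a closed convex cone that increases with $\phi$. Its nonzero elements are positive definite, with bounded ratio $\sigma_1/\sigma_3$. Moreover $M(\phi,c)=M(\phi,0)-c\cot\phi\,I$.

Whenever $\phi$ is a constant, we write $s=\sin\phi$ and $\kappa=\tan\phi$.

### 2.3 Basics on limit analysis

The three lemmas of this subsection are classical in substance. We prove them in the form that we need.

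**Lemma 1** *Let $v,n$ be unit vectors with $v\cdot n\ge s$, and let $\sigma\in M(\phi,c)$. Then*

$$v\cdot\sigma n\ge-c\cot\phi\;v\cdot n .$$

*If $c=0$, $\sigma\neq0$, $v\cdot n=s$ and $v\cdot\sigma n=0$, then $f(\sigma)=0$, and $v-n$ and $v+n$ are eigenvectors for $\sigma_1$ and $\sigma_3$, respectively.*

*Proof* After adding $c\cot\phi\,I$ to $\sigma$, we may assume that $c=0$. Then

$$4\,v\cdot\sigma n=(v+n)\cdot\sigma(v+n)-(v-n)\cdot\sigma(v-n)\ge2(1+v\cdot n)\sigma_3-2(1-v\cdot n)\sigma_1\ge2f(\sigma)\ge0 .$$

The last claim follows from the case of equality. □

For $k>0$ and $\xi\in\mathbb R^2$, set

$$\Sigma_k(\xi)=\begin{pmatrix}I_2&\xi\\ \xi^{T}&1+2k^2\end{pmatrix}.$$

The eigenvalues of this matrix are $1$ and $1+k^2\pm\sqrt{k^4+|\xi|^2}$, the first lying between the other two. Thus $\Sigma_k(\xi)\in M(\phi,0)$ exactly when $k^4+|\xi|^2\le(1+k^2)^2\sin^2\phi$. Equivalently,

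$$\Sigma_k(\xi)\in M(\phi,0)\iff|\xi|^2\le\tan^2\phi-(\tan^2\phi-k^2)^2\cos^2\phi .\tag{2}$$

Given a horizontal unit vector $w$, let $w^\perp$ be a horizontal unit vector orthogonal to it. Define the *Rankine states*

$$R_w(\lambda)=\cos^2\phi\;\Sigma_\kappa(\kappa w)+(\lambda-\cos^2\phi)\,w^\perp\otimes w^\perp .$$

Their eigenvalues are $1+s$, $\lambda$ and $1-s$.

**Lemma 2** *Let $n=\kappa w-e_z$. If $\sigma\in M(\phi,0)$ and $\sigma n=-t\,e_z$ with $t\ge0$, then $\sigma=tR_w(\lambda)$ for some $\lambda\in[1-s,1+s]$.*

*Proof* If $t=0$, then $\sigma$ is singular and hence zero. Let $t>0$. We have $w\cdot n=s|n|$ and $w\cdot\sigma n=0$. By Lemma 1, the plane spanned by $w$ and $n$ is invariant under $\sigma$, and the restriction of $\sigma$ to it is determined up to a positive factor. The equation $\sigma n=-te_z$ fixes this factor. The matrix $tR_w(\cos^2\phi)$ satisfies the same hypotheses, so the two restrictions agree. The remaining eigenvalue is $\sigma_2$, which gives the bounds on $\lambda$. □

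**Lemma 3** *Let $\sigma$ vanish outside $D_p$ and solve (1). Let $h\ge0$ be Lipschitz on $\mathbb R^2$ with compact support, and put $n=(\nabla(p+h),-1)$. Suppose that $\sigma\in M(\phi,c)$ a.e. in the block $\{p<z<p+h\}$. If a constant vector $v$ satisfies $v\cdot n\ge s\,|v||n|$ a.e. on $\{h>0\}$, then*

$$\gamma\,v_z\int h^2\,dx\le2c\cot\phi\int (v\cdot n)\,h\,dx .$$

*Proof* By mollification, (1) can be tested with Lipschitz vector fields of compact support. Take $\psi v$, where $\psi=(h(x)-|z-p(x)|)^+$. In $D_p$, the gradient of $\psi$ equals $n$ in the block and zero elsewhere. Hence the integral of $v\cdot\sigma n$ over the block is $-\frac12\gamma v_z\int h^2$, and Lemma 1 gives the result. □

### 2.4 Stability conditions for a Mohr–Coulomb ground

Fix $k>0$, put $N=\sqrt{1+2k^2}$, and let

$$E(x,z)=\frac1{2\pi\sqrt{z^2-N^2|x|^2}}\quad\text{if } z>N|x|,\qquad E(x,z)=0\quad\text{otherwise}.$$

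By Poisson's formula for the two-dimensional wave equation [6, Sect. 2.4], $E$ is a fundamental solution of $N^2\partial_z^2-\Delta_x$.

**Proposition 1** *Let $p$ be a profile with $\operatorname{Lip}(p)\le L<N$, and write $d=z-p(x)$. The field*

$$\sigma_p(x,z)=\gamma\int_{\mathbb R^2}E\big(x-y,\,z-p(y)\big)\,\Sigma_k\big(\nabla p(y)\big)\,dy\tag{3}$$

*vanishes outside $D_p$ and solves (1). In $D_p$, the function $P(x,z)=\gamma\int E(x-y,z-p(y))\,dy$ has the following properties.*

1. *Only points with $|y-x|\le d/(N-L)$ contribute to the integral.*
2. *There is $C=C(N,L)$ such that $C^{-1}\gamma d\le P\le C\gamma d$.*
3. *If $|\xi|\le L$ and $|\nabla p-\xi|\le\theta$ on the disc in point 1, then $P=(1+O(\theta))\,\gamma d/(N^2-|\xi|^2)$.*

*Proof* We divide the proof into three parts.

1. Write $y=x+\rho w$ with $|w|=1$, and let $u_\pm(\rho)=z-p(y)\pm N\rho$. Both functions equal $d$ at $\rho=0$. The function $u_+$ increases and $u_-$ decreases, at rates between $N-L$ and $N+L$. The integrand vanishes unless $u_->0$, so it vanishes identically if $d\le0$.

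   If $d>0$, then $u_-$ has a unique zero $\rho_0(w)\in[d/(N+L),\,d/(N-L)]$, and
   $$P=\frac\gamma{2\pi}\int_{|w|=1}\int_0^{\rho_0}\frac{\rho\,d\rho}{\sqrt{u_-u_+}}\,dw .$$
   Here $N-L\le u_-/(\rho_0-\rho)\le N+L$ and $d\le u_+\le2N\rho_0$. Points 1 and 2 follow. In particular, $\sigma_p$ is locally bounded.

2. Let $\chi=\mathbf 1_{D_p}$ and $\Psi=\gamma E*\chi$. Since $L<N$, the points of $D_p$ that contribute to this convolution on a bounded set form a bounded set. Hence $\Psi$ is well defined, derivatives can be placed on either factor, and
   $$N^2\Psi_{zz}-\Delta_x\Psi=\gamma\chi .$$
   Let $\mu$ be the image of Lebesgue measure under $y\mapsto(y,p(y))$. Then $\partial_z\chi=\mu$ and $\nabla_x\chi=-\nabla p\,\mu$, so that
   $$\sigma_p=\begin{pmatrix}\Psi_z I_2&-\nabla_x\Psi\\-\nabla_x\Psi^{T}&N^2\Psi_z\end{pmatrix}.$$
   The horizontal part of its divergence is $\nabla_x\Psi_z-\partial_z\nabla_x\Psi=0$. The vertical part is $-\Delta_x\Psi+N^2\Psi_{zz}=\gamma\chi$. This proves (1).

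3. If $p$ is affine with gradient $\xi$, then $P$ is a constant multiple of $d$ by scaling, and (1) shows that the constant is $\gamma/(N^2-|\xi|^2)$. Under the hypothesis of point 3, consider $\rho_0$, $u_-/(\rho_0-\rho)$ and $u_+$ as functions of $w$ and $\rho/\rho_0$. They differ from their values in the affine case by factors $1+O(\theta)$. Point 3 follows from the formula in part 1. □

We can now characterize the stable profiles, allowing the friction angle to depend on the position.

**Theorem 1** *Let $\phi:\mathbb R^3\to(0,\pi/2)$ be upper semicontinuous, let $K(X)=M(\phi(X),0)$, and let $p$ be a profile. In (4) and (5), $\phi$ is evaluated at $(x,p(x))$.*

1. *If $p$ is stable, then*
$$|\nabla p(x)|\le\tan\phi\quad\text{for a.e. }x.\tag{4}$$
2. *Let $k>0$ and $N=\sqrt{1+2k^2}$. Assume that $\phi(x,z)\ge\phi(x',z')$ whenever $z-z'\ge N|x-x'|$. If $\operatorname{Lip}(p)<N$ and*
$$|\nabla p(x)|^2\le\tan^2\phi-(\tan^2\phi-k^2)^2\cos^2\phi\quad\text{for a.e. }x,\tag{5}$$
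*then $p$ is stable.*

*Proof* For the first claim, let $p$ be differentiable at $x_0$ with gradient $\xi$. Suppose that $|\xi|>\tan\phi_1$ for some $\phi_1>\phi(x_0,p(x_0))$. For $\theta>0$ small, the vector $v=(\xi/|\xi|,\theta)$ satisfies $v\cdot n\ge|v||n|\sin\phi_1$ for every $n=(\xi',-1)$ with $|\xi'-\xi|\le\theta$. Set

$$S(x)=p(x_0)+\xi\cdot(x-x_0)+\theta\,(\rho-|x-x_0|).$$

For $\rho>0$ small, we have $S<p$ on the circle $|x-x_0|=2\rho$. Let $h=(S-p)^+$ inside this circle and $h=0$ outside. If $\rho$ is small enough, then $\phi\le\phi_1$ in the corresponding block. Lemma 3 gives $\int h^2\le0$, which contradicts $h(x_0)=\theta\rho$.

For the second claim, take the field (3) and fix $X=(x,z)\in D_p$. A point $y$ contributes to the integral only if $z-p(y)>N|x-y|$, and then $\phi(y,p(y))\le\phi(X)$. By (2) and (5), for a.e. such $y$,

$$\Sigma_k(\nabla p(y))\in M\big(\phi(y,p(y)),0\big)\subset K(X).$$

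Since $E\ge0$ and $K(X)$ is a closed convex cone, $\sigma_p(X)\in K(X)$. □

**Corollary 1** *Let $\phi$ be constant and $K=M(\phi,0)$. A profile is stable if and only if $|\nabla p|\le\tan\phi$ a.e. Hence (P$_{\rm mech}$) and (P$_{\rm slope}$) with $\kappa=\tan\phi$ have the same feasible set, the same value and the same solutions.*

*Proof* Take $k=\tan\phi$. Then $k<N$, and conditions (4) and (5) coincide. □

**Remark 1** The corollary concerns feasible sets, so it also applies to the dynamic problem of [1], where stability is required at every time. It shows that unions and intersections of stable pits are stable. This is the property on which closure algorithms [8] and the duality of [5] rest, and it is not visible from Definition 1.

**Remark 2** The monotonicity assumption in Theorem 1 holds for every horizontally layered ground whose friction angle is nondecreasing in depth. Suppose that the angle ranges from $30^\circ$ to $40^\circ$, and take $k^2=0.48$. Then (5) implies $\operatorname{Lip}(p)<N=1.4$, and the slope angles allowed by (4) and (5) differ by less than $0.7^\circ$ at every point.

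### 2.5 Other strength criteria

The Mohr–Coulomb criterion ignores $\sigma_2$. To see what happens for criteria that do not, we study a thin layer under a circular wall. We allow a small cohesion, since the same result is needed in Sect. 3. Let $r=|x|$, and let $(e_r,e_\theta,e_z)$ be the cylindrical frame.

**Lemma 4** *Let $\phi$ be constant, $\nu\in\{-1,1\}$, $\Lambda\ge0$ and $\delta_j\downarrow0$. Let $J\subset(0,\infty)$ be an open interval and $\omega:J\to\mathbb R$ a bounded continuous function. Let $p_j$ be radial profiles with*

$$p_j'(r)=\nu\tan\big(\phi+\delta_j\,\omega(r)\big)\quad\text{on }J,$$

*and assume that $p_j$ is stable for $M(\phi,\Lambda\gamma\delta_j^2)$. Then there is a measurable function $\lambda:J\times(0,\infty)\to[1-s,1+s]$ such that, for every $T>0$,*

$$\omega(r)\,T+\frac\nu r\int_0^Tt\,\big(\lambda(r,t)-\cos^2\phi\big)\,dt\le\Lambda\quad\text{for a.e. }r\in J.\tag{6}$$

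*If the $p_j$ are stable for a fixed rotation-invariant closed convex cone $K\subset M(\phi,0)$, then $\lambda$ can be chosen so that $\operatorname{diag}(1+s,\lambda,1-s)\in K$ a.e.*

*Proof* We divide the proof into four parts.

1. Write the stress field of $p_j$ in the cylindrical frame and average it over the angle. Evaluate the average at radius $r$ and depth $p_j(r)+\delta_jt$, divide by $\gamma\delta_j$, and call the result $\tau^j(r,t)$. By convexity and rotation invariance, $\tau^j\in M(\phi,\Lambda\delta_j)$. In the setting of the last claim, $\tau^j\in K$.

   Put $n_j=p_j'e_r-e_z$ and $dm=r\,dr\,dt$. Let $\psi(r,t)$ be Lipschitz with compact support in $J\times[0,\infty)$. Testing (1) with $\psi e_r$ and $\psi e_z$ gives
   $$\int(e_r\cdot\tau^jn_j)\,\psi_t\,dm=\delta_j\int\Big(\tau^j_{rr}\psi_r+\tau^j_{\theta\theta}\frac\psi r\Big)dm,\tag{7}$$
   $$\int(e_z\cdot\tau^jn_j)\,\psi_t\,dm=\int\big(\psi+\delta_j\tau^j_{rz}\psi_r\big)\,dm.\tag{8}$$

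2. The vectors $n_j$ converge uniformly to $n=\nu\kappa e_r-e_z$. On $M(\phi,0)$, the quantity $n\cdot An$ is comparable to $|A|$. Hence there is $c_0>0$ such that $n\cdot\tau^jn_j\ge c_0|\tau^j|-1$ for all large $j$.

   Take $\psi=(T-t-B|r-r_0|)^+$, with $B$ so large that its support $\Delta$ lies in $J\times[0,\infty)$. Then $\psi_t=-1$ on $\Delta$, and (7) and (8) give
   $$c_0\int_\Delta|\tau^j|\,dm\le C+C\delta_j\int_\Delta|\tau^j|\,dm .$$
   Since $r_0$ and $T$ are arbitrary, $(\tau^j)$ is bounded in $L^1_{\rm loc}(J\times[0,\infty))$.

3. A subsequence converges weakly-$*$ to a measure $\tau$ with values in $M(\phi,0)$, or in $K$ in the setting of the last claim. Every smooth function with compact support in $J\times[0,\infty)$ is of the form $\psi_t$. Passing to the limit in (7) and (8), we therefore obtain $\tau n=-t\,e_z$.

   Since $|A|\le C|An|$ on $M(\phi,0)$, the measure $\tau$ is absolutely continuous. Lemma 2 gives $\tau=tR_{\nu e_r}(\lambda(r,t))$, with $\lambda$ in the required range. This proves the last claim, and shows that $\tau_{rr}=t\cos^2\phi$ and $\tau_{\theta\theta}=t\lambda$.

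4. Let $v_j=\nu e_r+\tan(\delta_j\omega)\,e_z$. Then $v_j\cdot n_j=s|v_j||n_j|$, and $v_j\cdot n_j\to\kappa$ uniformly. By Lemma 1,
   $$\nu\,e_r\cdot\tau^jn_j+\tan(\delta_j\omega)\,e_z\cdot\tau^jn_j\ge-\Lambda\delta_j\,(1+o(1)).$$
   Take a smooth $\psi$ with $\psi_t\le0$. Multiply by $-\psi_t/\delta_j$, integrate, use (7) and let $j\to\infty$. The result is
   $$-\nu\int t\Big(\cos^2\phi\;\psi_r+\lambda\frac\psi r\Big)dm+\int\omega\,t\,\psi_t\,dm\ge\Lambda\int\psi_t\,dm .$$
   After integrating by parts, this reads
   $$\int\Big(\omega+\frac\nu r\,t\,(\lambda-\cos^2\phi)\Big)\psi\,dm\le\Lambda\int\psi(r,0)\,r\,dr .$$
   Letting $\psi$ tend to $h(r)\mathbf 1_{[0,T]}(t)$, with $h\ge0$ an arbitrary test function on $J$, gives (6). □

By an *isotropic cohesionless criterion* we mean a rotation-invariant closed convex cone $K$ whose nonzero elements are positive definite and are not all multiples of $I$. Its friction angle $\phi\in(0,\pi/2)$ is defined by

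$$\sin\phi=\max_{\sigma\in K\setminus\{0\}}\frac{\sigma_1-\sigma_3}{\sigma_1+\sigma_3}.$$

In particular, $K\subset M(\phi,0)$.

**Theorem 2** *For a homogeneous ground with an isotropic cohesionless criterion $K$, the following are equivalent.*

1. *A profile is stable if and only if $|\nabla p|\le\tan\phi$ a.e.*
2. *The conical heap $p=\kappa|x|$ and the conical pit $p=-\kappa|x|$ are both stable.*
3. *$K$ contains $\operatorname{diag}(1+s,\,1-s^2,\,1-s)$, whose middle entry is the harmonic mean of the other two.*

*Proof* Clearly 1 implies 2.

Assume 2. Apply Lemma 4 to the constant sequence $p_j=\nu\kappa|x|$, with $\omega=0$ and $\Lambda=0$. By (6), we have $\nu(\lambda-\cos^2\phi)\le0$ on a set of positive measure. Using both signs of $\nu$, we find that $K$ contains $\operatorname{diag}(1+s,\lambda,1-s)$ for some $\lambda\le1-s^2$ and for some $\lambda\ge1-s^2$. Convexity gives 3.

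Assume 3. Rotation invariance gives $\Sigma_\kappa(\xi)\in K$ for $|\xi|=\kappa$, and convexity extends this to $|\xi|\le\kappa$. So if $|\nabla p|\le\kappa$, the field (3) with $k=\kappa$ takes its values in $K$. The converse follows from $K\subset M(\phi,0)$ and Theorem 1. □

**Remark 3** A Drucker–Prager cone has the form $\{\operatorname{tr}\sigma\ge\alpha\,(\operatorname{tr}\sigma^2)^{1/2}\}$, where $\sqrt2<\alpha<\sqrt3$ in our setting. For given $\sigma_1=1+s$ and $\sigma_3=1-s$, the ratio $\operatorname{tr}\sigma/(\operatorname{tr}\sigma^2)^{1/2}$ has its unique maximum at $\sigma_2=1+s^2$. At the friction angle of the cone this is therefore the only possible value of $\sigma_2$, and condition 3 fails. Such a ground supports the plane slope of angle $\phi$, with a stress proportional to $R_w(1+s^2)$. By (6), it does not support the conical heap of the same angle. The influence of $\sigma_2$ on the limiting angle of a Drucker–Prager slope was discussed in [10].

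## 3 The open pit problem in a cohesive ground

### 3.1 Statement of the problem and standing assumptions

In this section $\phi$ is constant and $K=M(\phi,c)$. Cohesion introduces the length

$$\ell=c/\gamma .$$

Since $M(\phi,0)\subset M(\phi,c)$, Corollary 1 shows that the slope model is safe. The question is how much profit it gives up.

We assume that $\operatorname{Lip}(p_0)\le\kappa$. We also fix a number $L>\kappa$, which represents the steepest face that may be cut. Let $V_{\rm slope}$ be the value of (P$_{\rm slope}$) with $\kappa=\tan\phi$, and let

$$V(c)=\sup\{G(p)\mid p\text{ is admissible and stable for }M(\phi,c),\ \operatorname{Lip}(p)\le L\}.$$

### 3.2 A necessary condition for stability

**Theorem 3** *There is $C=C(\phi,L)$ such that every bounded profile $p$ with $\operatorname{Lip}(p)\le L$ that is stable for $M(\phi,c)$ satisfies*

$$|p(x)-p(y)|\le\kappa\,|x-y|+C\sqrt{\ell\,|x-y|}\qquad\forall x,y\in\mathbb R^2 .$$

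*Proof* Let

$$a=\sup_{x\ne y}\frac{p(y)-p(x)-\kappa|x-y|}{\sqrt{|x-y|}} .$$

This number is finite, because $p$ is bounded and Lipschitz. We may assume that $a>0$. We shall place a sliding block at a pair of points that nearly attains the supremum. A number $\theta\in(0,1/32]$, depending only on $\phi$ and $L$, is fixed in part 3.

1. Choose $x_0\neq y_0$ for which the quotient is at least $(1-\theta)a$. Put $r=|x_0-y_0|$ and $\varepsilon=a/\sqrt r$, so that $\varepsilon\le2L$. Translate, rotate, and divide all lengths and stresses by $r$. We may then assume that $x_0=0$, $p(0)=0$ and $y_0=(1,0)$. The cohesion becomes $c/r$, and $a$ becomes $\varepsilon$. Comparison with the point $0$ gives
   $$p(x)\le\kappa|x|+\varepsilon\sqrt{|x|}.\tag{9}$$
   Let $\rho=|x-y_0|$ and $m=\kappa+\varepsilon/2$. Comparison with $y_0$ and the inequality $\sqrt\rho\le(1+\rho)/2$ give $p(x)\ge m(1-\rho)-\theta\varepsilon$. In the strip $|x_1|\le1/2$ we have $\rho\le1-x_1+x_2^2$, and so
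   $$p(x)\ge m\,(x_1-x_2^2)-\theta\varepsilon .\tag{10}$$

2. Define
   $$S(x)=m\,(x_1-2x_2^2)+\varepsilon\,(\theta-|x_1|/4).$$
   Let $h=(S-p)^+$ in the strip and $h=0$ outside it. By (10),
   $$S-p\le\varepsilon\,(2\theta-|x_1|/4)-mx_2^2\quad\text{in the strip}.$$
   Hence $h$ is Lipschitz, $h\le2\theta\varepsilon$, and $h$ is supported in $\{|x_1|\le8\theta,\ mx_2^2\le2\theta\varepsilon\}$. In particular, $\int h\le C\varepsilon^{3/2}$.

   For a lower bound, let $\mu=\theta^2/32$ and consider the rectangle $\mu\le x_1\le2\mu$, $|x_2|\le\mu'\sqrt\varepsilon$. If $\mu'=\mu'(\phi,L,\theta)$ is small, then on this rectangle $|x|\le x_1+x_2^2/(2\mu)\le3\mu$, and so $\sqrt{|x|}\le\theta/3$. By (9), after decreasing $\mu'$ if necessary,
   $$S-p\ge\tfrac23\theta\varepsilon-\Big(2m+\frac\kappa{2\mu}\Big)x_2^2\ge\tfrac12\theta\varepsilon .$$
   Therefore $\int h^2\ge C^{-1}\varepsilon^{5/2}$.

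3. Take $v=(1,0,\theta\varepsilon)$. Almost everywhere on $\{h>0\}$ we have $n=(u,q,-1)$, with
   $$\kappa+\varepsilon/4\le u\le\kappa+3\varepsilon/4,\qquad q^2=16m^2x_2^2\le32\,m\theta\varepsilon .$$
   Thus $|v||n|\le\sqrt{1+u^2}+C_0\theta\varepsilon$, where $C_0$ depends only on $\phi$ and $L$. The function $u-s\sqrt{1+u^2}$ vanishes at $\kappa$, and its derivative is at least $1-s$. It follows that
   $$v\cdot n-s|v||n|\ge\tfrac14(1-s)\,\varepsilon-(1+C_0)\,\theta\varepsilon .$$
   We fix $\theta$ so that the right-hand side is nonnegative. Lemma 3 now gives $\gamma\,\varepsilon^{7/2}\le C\,(c/r)\,\varepsilon^{3/2}$. That is, $a^2=\varepsilon^2r\le C\ell$. □

### 3.3 Stability conditions for circular walls

We now show that the square root in Theorem 3 describes a real effect. Fix $R>0$ and a continuous function $b\ge0$ with compact support in $(0,R)$. Consider the circular pit whose wall has the angle $\phi+\sqrt\ell\,b(r)$:

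$$p_\ell(x)=\int_{|x|}^R\tan\big(\phi+\sqrt\ell\,b(r)\big)\,dr\quad\text{if }|x|<R,\qquad p_\ell(x)=0\quad\text{otherwise}.$$

**Theorem 4** *Let*

$$b_*(r)=\sqrt{\frac{2\sin\phi\,(1+\sin\phi)}r}.$$

1. *If $b(r)>b_*(r)$ for some $r$, then for all sufficiently small $\ell>0$ the profile $p_\ell$ is not stable for $M(\phi,\gamma\ell)$.*
2. *If $b<b_*$ on $(0,R)$, then for all sufficiently small $\ell>0$ the profile $p_\ell$ is stable for $M(\phi,\gamma\ell)$.*

*Proof* Suppose that $p_{\ell_j}$ is stable along a sequence $\ell_j\downarrow0$. Apply Lemma 4 with $J=(0,R)$, $\nu=-1$, $\delta_j=\sqrt{\ell_j}$, $\omega=b$ and $\Lambda=1$. Since $\lambda-\cos^2\phi\le s(1+s)$, inequality (6) and the continuity of $b$ give

$$b(r)\,T\le1+\frac{s(1+s)}{2r}\,T^2\qquad\forall T>0,\ r\in(0,R).$$

Hence $b\le b_*$, which proves the first claim.

For the second claim, we may take $\gamma=1$. Write $\varepsilon=\sqrt\ell$ and $d=z-p_\ell(x)$. We add horizontal compression rings to the field (3), and divide the verification into five parts.

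1. For $\varepsilon$ small, Proposition 1 applies with $k=\kappa$, and its constants do not depend on $\varepsilon$. By symmetry,
   $$\sigma_{p_\ell}=P\,\Sigma_\kappa(-m\,e_r),$$
   where $-me_r$ is the mean of $\nabla p_\ell$ with the weights in (3). In particular, $|m|\le\kappa+C\varepsilon$.

   Let $F(r,z)$ be locally Lipschitz and zero outside $D_{p_\ell}$. The field $F\,e_r\otimes e_r+(F+rF_r)\,e_\theta\otimes e_\theta$ is locally bounded, and its divergence is $\nabla_xF-F_re_r=0$. Adding it to $\sigma_{p_\ell}$, we obtain a solution of (1) of the form
   $$\sigma=P\,A,\qquad A=\Sigma_\kappa(-me_r)+u\,e_r\otimes e_r+u'\,e_\theta\otimes e_\theta,$$
   where $u=F/P$ and $u'=(F+rF_r)/P$. We must choose $F$ so that $f(\sigma)\ge-2\varepsilon^2\cos\phi$.

2. At $(m,u)=(\kappa,0)$, the $(r,z)$ block of $A$ has the eigenvalues $(1\pm s)\sec^2\phi$. Suppose that $1+u'$ stays in a compact subset of the open interval between them. Then, for $(m,u)$ near $(\kappa,0)$,
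   $$\begin{aligned}f(A)&=s\,(2+2\kappa^2+u)-\sqrt{(2\kappa^2-u)^2+4m^2}\\&=2\cos\phi\,\big(\kappa u-(m-\kappa)\big)+O\big(u^2+(m-\kappa)^2\big).\end{aligned}\tag{11}$$
   In particular, $f(A)\ge su$ when $m=\kappa$ and both $u\ge0$ and $|u'|$ are small. As a function of $m$, the quantity $f(A)$ is even, concave and 2-Lipschitz. Hence there is $\eta>0$ such that, for every $m$,
   $$f(A)\ge s\,u-2\,(|m|-\kappa)^+\qquad\text{if }0\le u\le\eta\text{ and }|u'|\le\eta .\tag{12}$$

3. Choose $a\in C^1_c(0,R)$, positive on the support of $b$, such that $b^2\le4\kappa a<b_*^2$ on $(0,R)$. In the ground, set
   $$F=a(r)\min(d,T\varepsilon)^2+a_0\,\frac{d^2}{1+d}.$$
   Since $P$ is comparable to $d$, the second term contributes at most $Ca_0$ to $u$ and to $|u'|$. We fix $a_0>0$ so small that $Ca_0\le\eta/2$ and
   $$b^2<4\kappa\,(a+a_0)<b_*^2\quad\text{on the support of }a.\tag{13}$$
   The constant $T$ is chosen next, and $\varepsilon$ is then taken sufficiently small.

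4. Suppose that $d>T\varepsilon$. The first term of $F$ contributes $O(T\varepsilon)$ to $u$ and $u'$, so (12) applies and gives
   $$f(\sigma)\ge s\,a_0\,\frac{d^2}{1+d}-C_1\varepsilon d ,$$
   where $C_1$ does not depend on $T$. With $T=2C_1/(sa_0)$ and $T\varepsilon\le1$, the right-hand side is nonnegative.

   Suppose that $d<T\varepsilon$ and that $r$ lies outside the support of $a$. By point 1 of Proposition 1, only points $y$ with $|\nabla p_\ell(y)|\le\kappa$ contribute to (3). Thus $|m|\le\kappa$, and (12) gives $f(\sigma)\ge0$.

5. Finally, suppose that $d<T\varepsilon$ and that $r$ lies in the support of $a$. Only points $y$ with $|y-x|=O(\varepsilon)$ contribute to (3), and for them $e_r(y)\cdot e_r(x)=1-O(\varepsilon^2)$. Using also point 3 of Proposition 1, we obtain, uniformly in this region,
   $$m=\kappa+\varepsilon\,b(r)\sec^2\phi+o(\varepsilon),\qquad P=(1+o(1))\,d\cos^2\phi,$$
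   $$F=(a+a_0+o(1))\,d^2,\qquad u=O(\varepsilon),\qquad u'=2\kappa\,(a+a_0)\,r\sec^2\phi+o(1).$$
   The second inequality in (13) says precisely that
   $$1+2\kappa\,(a+a_0)\,r\sec^2\phi<(1+s)\sec^2\phi .$$
   Since also $(1-s)\sec^2\phi<1$, formula (11) applies. It gives
   $$\frac{f(\sigma)}{2\cos\phi}=\kappa\,(a+a_0)\,d^2-b\,\varepsilon d+o(\varepsilon^2)\ge-\frac{b^2}{4\kappa\,(a+a_0)}\,\varepsilon^2+o(\varepsilon^2).$$
   By the first inequality in (13), this is at least $-\varepsilon^2$ for $\varepsilon$ small. □

### 3.4 The optimal value

**Theorem 5** *Under the assumptions of Sect. 3.1, there is $C=C(\phi,L)$ such that, for every $c\ge0$,*

$$0\le V(c)-V_{\rm slope}\le C\,\|g\|_\infty\,|\Omega|\,\sqrt{\ell\,\operatorname{diam}\Omega}.$$

*The exponent $1/2$ cannot be improved. If $\Omega=\{|x|<R\}$, $p_0=0$, $g=1$ and $e=0$, then*

$$\liminf_{c\downarrow0}\frac{V(c)-V_{\rm slope}}{\sqrt\ell}\ge\frac{2\pi}5\,\frac{\sqrt{2\sin\phi\,(1+\sin\phi)}}{\cos^2\phi}\,R^{5/2}.$$

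*Proof* The first inequality follows from Corollary 1. For the second, let $p$ be admissible and stable with $\operatorname{Lip}(p)\le L$, and put

$$q(x)=\inf_{y\in\mathbb R^2}\big(p(y)+\kappa|x-y|\big).$$

The function $q$ is $\kappa$-Lipschitz. Since $p_0$ is $\kappa$-Lipschitz and $p_0\le p$, we have $p_0\le q\le p$. As $e\ge0$, it follows that $q$ is feasible for (P$_{\rm slope}$).

For $x\in\Omega$, the infimum can be restricted to $y\in\overline\Omega$. Indeed, if $y\notin\Omega$, the segment $[x,y]$ meets $\partial\Omega$ at a point $y'$ for which $p(y')\le p(y)+\kappa|y-y'|$. Theorem 3 therefore gives

$$0\le p-q\le C\sqrt{\ell\,\operatorname{diam}\Omega},$$

and the upper bound follows.

In the example, the slope model is solved by the cone $\kappa(R-|x|)^+$, so $V_{\rm slope}=\pi\kappa R^3/3$. Let $b<b_*$ be as in Theorem 4. For small $\ell$, the profile $p_\ell$ is admissible and stable, and $\operatorname{Lip}(p_\ell)\le L$. Its profit is

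$$\pi\int_0^Rr^2\tan\big(\phi+\sqrt\ell\,b\big)\,dr=V_{\rm slope}+\frac{\pi\sqrt\ell}{\cos^2\phi}\int_0^Rr^2\,b(r)\,dr+O(\ell).$$

It remains to let $b$ increase to $b_*$. □

**Remark 4** The proof also compares the solutions. Every optimal pit of the slope model is stable and, for $V(c)$, optimal up to $O(\sqrt c)$. Conversely, every stable pit that is optimal up to $O(\sqrt c)$ lies within uniform distance $O(\sqrt c)$ of a pit that is optimal up to $O(\sqrt c)$ for the slope model.

## 4 Future work and final remarks

In a dry, homogeneous, cohesionless Mohr–Coulomb ground, the slope constraint is exactly the condition of static stability. The existence, duality and optimality results of [1, 2, 5] are then results about the mechanical problem. With cohesion, the loss is at most of order $\sqrt c$. For circular pits a gain of that order is produced by the curvature of the wall in plan, which does not appear in the analysis of a vertical section.

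Heterogeneous grounds are treated only in part. We do not know whether the quadratic term in (5) can be removed when the friction angle is nondecreasing in depth. We give no sufficient condition adapted to a weak layer lying under a strong one, and we have not considered pore pressure or joints.

With cohesion, we have not shown that the supremum $V(c)$ is attained, and the constant in Theorem 3 depends on the face bound $L$. Theorem 4 gives the exact constant for circular walls only. It remains open whether $(V(c)-V_{\rm slope})/\sqrt c$ converges for a general deposit. If it does, Theorem 4 suggests looking for a corrected model in which the slope bound depends on the curvature of the level lines of the pit.

## References

1. Alvarez, F., Amaya, J., Griewank, A., Strogies, N.: A continuous framework for open pit mine planning. Math. Methods Oper. Res. **73**(1), 29–54 (2011)
2. Amaya, J., Hermosilla, C., Molina, E.: Optimality conditions for the continuous model of the final open pit problem. Optim. Lett. **15**, 991–1007 (2021)
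3. Bouchaud, J.-P., Cates, M.E., Claudin, P.: Stress distribution in granular media and nonlinear wave equation. J. Phys. I France **5**, 639–656 (1995)
4. Chen, W.F.: Limit Analysis and Soil Plasticity. Elsevier, Amsterdam (1975)
5. Ekeland, I., Queyranne, M.: Optimal pits and optimal transportation. ESAIM Math. Model. Numer. Anal. **49**(6), 1659–1670 (2015)
6. Evans, L.C.: Partial Differential Equations, 2nd edn. American Mathematical Society, Providence (2010)
7. Jenike, A.W., Yen, B.C.: Slope stability in axial symmetry. In: Proceedings of the Fifth Symposium on Rock Mechanics. Pergamon, New York (1963)
8. Lerchs, H., Grossmann, I.F.: Optimum design of open pit mines. Trans. CIM **58**, 47–54 (1965)
9. Michalowski, R.L., Park, N.: Admissible stress fields and arching in piles of sand. Géotechnique **54**(8), 529–538 (2004)
10. Modaressi, A., Evesque, P.: Is the friction angle the maximum slope of a free surface of a non cohesive material? arXiv:cond-mat/0507302
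11. Molina, E., Martinon, P., Ramírez, H.: Optimal control approaches for open pit planning. Preprint hal-03588436 (2022)
12. Rankine, W.J.M.: On the stability of loose earth. Philos. Trans. R. Soc. Lond. **147**, 9–27 (1857)
13. Salençon, J.: Yield Design. ISTE and Wiley, London (2013)
14. Sokolovskii, V.V.: Statics of Granular Media. Pergamon, Oxford (1965)
15. Utili, S., Agosti, A., Morales, N., Valderrama, C., Pell, R., Albornoz, G.: Optimal pitwall shapes to increase financial return and decrease carbon footprint of open pit mines. Min. Metall. Explor. **39**, 335–355 (2022)
16. Wittmer, J.P., Cates, M.E., Claudin, P.: Stress propagation and arching in static sandpiles. J. Phys. I France **7**, 39–80 (1997)
17. Zhang, X.: Three-dimensional stability analysis of concave slopes in plan view. J. Geotech. Eng. **114**(6), 658–671 (1988)
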